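\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\title{Topological Rigidity of Curved Accessible Differential-Algebraic Equations via Geometric Control Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study homeomorphisms that carry the solutions of one smooth differential-algebraic equation (DAE) $E\dot x=F(x)$ to those of another. The consistent states of each DAE are assumed to form a manifold on which $E$ has constant rank, so that the DAE has an explicitation $\dot z=f(z,u)$. We call the DAE curved if $f(z,\cdot)$ is an immersion whose second fundamental form is nondegenerate in some conormal direction. We prove that if the first DAE is curved and accessible and the second has full input rank, then every such homeomorphism is a $C^\infty$ diffeomorphism. All Kronecker invariants of the linearized explicitation at an equilibrium, including the eigenvalues, are then topological invariants. For accessible DAEs with one free variable, curved or not, we show that topological equivalence implies smooth equivalence at every point of an open dense set. Finally, we show that this last statement is false for smooth DAEs with three free variables.
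\end{abstract}

\section{Introduction}\label{s:intro}
Let $E\in\R^{l\times n}$, let $F$ be a smooth map from an open subset of $\R^n$ to $\R^l$, and consider the differential-algebraic equation (DAE)
\begin{equation}\label{e:dae}
\Xi:\quad E\dot x=F(x).
\end{equation}
Its solutions fill a set $M^*$ of consistent states. We assume throughout that $M^*$ is a manifold on which $E$ has constant rank. In local coordinates $(z,u)\in\R^q\times\R^m$ on $M^*$, the DAE then becomes a control system, its \emph{explicitation}
\begin{equation}\label{e:sys}
\Sigma:\quad \dot z=f(z,u),
\end{equation}
whose inputs are the $m$ free variables of $\Xi$. We also use the \emph{prolongation} of $\Sigma$, which is the system $\dot z=f(z,u)$, $\dot u=v$ with state $(z,u)$ and input $v$.

Chen and Respondek introduced explicitation and internal equivalence for linear DAEs in \cite{CR1}, and extended both to nonlinear DAEs in \cite{CR2}. In \cite[Section 6]{CR1} they prove that two linear DAEs are internally equivalent exactly when a linear isomorphism matches their solutions, and exactly when their explicitations are feedback equivalent. The map that matches the solutions is thus assumed to be as regular as the equations. We ask how much of a DAE is determined by its solutions when this map is only a homeomorphism.

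For $m=0$ the answer is very little. By the Hartman--Grobman theorem, a hyperbolic equilibrium retains only its stable and unstable dimensions. Free variables change the situation. Willems \cite{W} showed that the controllability indices of a linear system are topological invariants. Baratchart and Pomet \cite{BP} showed that a smooth system topologically equivalent to a controllable linear one is smoothly feedback linearizable at generic points. In both works at least one of the systems is linear, and the homeomorphism itself need not be smooth.

The first aim of this paper is a rigidity theorem for two nonlinear DAEs. Suppose that $\Xi$ is \emph{curved}, which is a condition on the 2-jet of $f(z,\cdot)$, and \emph{accessible}, which is the Lie algebra rank condition. Theorem~\ref{t:rigid} says that every topological equivalence from $\Xi$ to a DAE of full input rank is a smooth feedback transformation. It holds for every $m\ge1$ and at every point where these conditions are met, equilibria included. It extends to iterated prolongations, and so covers input-affine systems such as a rigid body with two torques.

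The second aim is to decide whether the topological and the smooth classifications agree at generic points when nothing is assumed about curvature. For accessible DAEs with one free variable they do (Theorem~\ref{t:one}). For accessible smooth DAEs with three free variables they do not (Theorem~\ref{t:three}).

The proof of rigidity uses the extremals of $\Sigma$, whose role as invariants of \emph{smooth} feedback equivalence is due to Bonnard \cite{Bo} and Jakubczyk \cite{J}. The theorem is an analogue of the smoothness of Riemannian isometries \cite{MS} and of equiregular sub-Riemannian isometries \cite{CL}. Here, however, there is no distance, and extremals need not minimize anything. Moreover, they are defined by covectors, on which a homeomorphism does not act. We replace the missing cotangent lift by the microsupport of the graph of the homeomorphism and apply the involutivity theorem of Kashiwara and Schapira \cite{KS}. That theorem has been used for $C^0$ rigidity in symplectic topology by Guillermou \cite{G}. The counterexample is built on Lewy's equation \cite{L}.

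The remaining sections are arranged as follows. Section~\ref{s:prel} fixes the notation and the equivalences. Section~\ref{s:rigid} states the rigidity theorem and its consequences. Section~\ref{s:ext} describes how a topological equivalence acts on extremals. Section~\ref{s:class} treats one and three free variables. The proofs are collected in Section~\ref{s:proofs}, and Section~\ref{s:concl} concludes. The classical theorems that we use are stated in the Appendix.

\section{Preliminaries}\label{s:prel}
Smooth means $C^\infty$. Objects attached to a second DAE $\tilde\Xi$ carry a tilde. Our notation is the following.

\medskip
\begin{tabular}{ll}
$f_z,\ f_u,\ f_{uu}$ & partial derivatives of $f$\\
$D\varphi$ & the Jacobian matrix of $\varphi$\\
$\langle p,v\rangle$ & the value of a covector $p$ on a vector $v$\\
$T^*Z=Z\times\R^q$ & the cotangent bundle of an open set $Z\subseteq\R^q$\\
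$e^{tX}$ & the local flow of a vector field $X$
\end{tabular}
\medskip

A \emph{solution} of $\Xi$ is a $C^1$ curve satisfying \eqref{e:dae}, and $M^*$ is the set of points through which a solution passes. Every DAE in this paper satisfies the following assumption.
\begin{itemize}
\item[(CR)] $M^*$ is a smooth embedded submanifold and $q=\dim E\,T_xM^*$ is constant on $M^*$.
\end{itemize}
Put $m=\dim M^*-q$. By the constant rank theorem, $M^*$ has local coordinates $(z,u)$ in which $Ex=e(z)$, with $e$ an embedding. Since $F(x)\in E\,T_xM^*$ on $M^*$, we have $F(x)=De(z)f(z,u)$ with $f$ smooth. This gives \eqref{e:sys}. Every smooth control system arises in this way, with $E=[\,I_q\ \ 0\,]$. Our statements are local, so we pass freely between $\Xi$ and $\Sigma$.

A \emph{trajectory} is a continuous curve $x$ in $M^*$ such that $Ex$ is $C^1$ and $\frac{d}{dt}Ex=F(x)$. In other words, $u$ is continuous, $z$ is $C^1$, and \eqref{e:sys} holds.

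\begin{defn}[topological and smooth equivalence]\label{d:eq}
A \emph{topological equivalence} from $\Xi$ to $\tilde\Xi$ is a homeomorphism $S$ between open subsets of $M^*$ and $\tilde M^*$ such that $S$ and $S^{-1}$ map smooth solutions to trajectories. It is a \emph{smooth equivalence} if it is a smooth diffeomorphism.
\end{defn}

\begin{rem}
Every homeomorphism that matches the solutions of two DAEs is a topological equivalence. By Proposition~\ref{p:first} below, smooth equivalences are locally the feedback transformations $S=(\varphi(z),\psi(z,u))$ with $\tilde f\circ S=D\varphi\,f$. They give the internal equivalence of \cite{CR2}.
\end{rem}

\begin{defn}[full input rank, curved, accessible]\label{d:curved}
Let $x=(z,u)\in M^*$.
\begin{itemize}
\item[(i)] $\Xi$ has \emph{full input rank} at $x$ if $\operatorname{rank}f_u(x)=m$.
\item[(ii)] $\Xi$ is \emph{curved} at $x$ if $m\ge1$, $\Xi$ has full input rank at $x$, and there is a covector $p$ with
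\begin{equation}\label{e:legendre}
\langle p,f_u(x)\rangle=0,\qquad \det\,\langle p,f_{uu}(x)\rangle\ne0 .
\end{equation}
\item[(iii)] $\Xi$ is \emph{accessible} at $x$ if the Lie algebra generated by $f\,\partial_z,\partial_{u_1},\dots,\partial_{u_m}$ spans $T_xM^*$. Equivalently, the Lie algebra generated by the vector fields $\partial_u^\alpha f(\cdot,u)$, $|\alpha|\ge0$, spans $\R^q$ at $z$.
\end{itemize}
\end{defn}

These conditions are open and are invariant under feedback transformations. The $m\times m$ matrix in \eqref{e:legendre} may have any signature.

\section{Rigidity of curved DAEs}\label{s:rigid}
We begin with the first-order information carried by a topological equivalence. The triangular form below is due to Baratchart and Pomet \cite{BP}.

\begin{pro}[first-order structure]\label{p:first}
Let $S$ be a topological equivalence defined near $x^0$. Then $q=\tilde q$ and $m=\tilde m$. On a small product of balls $O=Z\times U$ around $x^0$, the following holds.
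\begin{itemize}
\item[(i)] $S(z,u)=(\varphi(z),\psi(z,u))$, where $\varphi$ is a homeomorphism of $Z$ onto an open set $\tilde Z$.
\item[(ii)] For every $z\in Z$ there is an injective linear map $L(z):\operatorname{span}f(z,U)\to\R^q$ such that
\begin{equation}\label{e:L}
\tilde f(S(z,u))=L(z)f(z,u),\qquad u\in U .
\end{equation}
\item[(iii)] If both DAEs have full input rank on $O$ and $S(O)$, respectively, then each $\psi(z,\cdot)$ is a smooth diffeomorphism onto its image.
\end{itemize}
\end{pro}

The proof is in Section~\ref{ss:first}. The map $L(z)$ is a derivative of $\varphi$ along $\operatorname{span}f(z,U)$ only, and the dimension of this space may be small and may vary with $z$. Our main result supplies all the other derivatives.

\begin{thm}[rigidity]\label{t:rigid}
Let $\Xi$ be curved and accessible at $x^0=(z^0,u^0)$, and let $S=(\varphi,\psi)$ be a topological equivalence from $\Xi$ to $\tilde\Xi$ defined near $x^0$. Then $\varphi$ is a smooth diffeomorphism near $z^0$, and $S^{-1}$ is smooth near $S(x^0)$. If $\tilde\Xi$ has full input rank at $S(x^0)$, then $S$ is a smooth equivalence near $x^0$.
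\end{thm}

The proof is in Section~\ref{ss:rigid}.

\begin{rem}\label{r:sharp}
None of the three hypotheses can be deleted. The chain of integrators $y^{(q)}=v$, $q\ge1$, is accessible but not curved, and every $C^q$ diffeomorphism of the $y$-axis induces a topological self-equivalence of it. If we append $\dot w=0$ to a curved system, it remains curved but is not accessible, and every homeomorphism of the $w$-axis induces a self-equivalence. Finally, the substitution $u_1=\tilde u_1^3$ destroys full input rank and gives a nonsmooth $S$.
\end{rem}

\begin{cor}[prolongations]\label{c:prol}
Let $\Sigma$ be curved and accessible at $x^0$, and let $\Sigma^{(k)}$ be its $k$-fold prolongation. Every topological equivalence from $\Sigma^{(k)}$ to a DAE of full input rank is a smooth equivalence near each point of its domain that lies over $x^0$.
\end{cor}

\begin{cor}[Kronecker invariants]\label{c:kron}
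Let $f(x^0)=0$, $A=f_z(x^0)$ and $B=f_u(x^0)$.
\begin{itemize}
\item[(i)] Suppose that $\Xi$ is curved and accessible at $x^0$, that $S$ is a topological equivalence, and that $\tilde\Xi$ has full input rank at $S(x^0)$. Then the pencils $[\,sI-A\ \ {-B}\,]$ at $x^0$ and $[\,sI-\tilde A\ \ {-\tilde B}\,]$ at $S(x^0)$ have the same Kronecker canonical form.
\item[(ii)] Fix $(A,B)$ with $0<\operatorname{rank}B=m<q$. Among the $(q+2)$-jets at $x^0$ with this linear part, an open dense set consists of jets all of whose representatives are curved and accessible at $x^0$.
\end{itemize}
\end{cor}

Both corollaries are proved in Section~\ref{ss:cor}.

\begin{exa}
(i) The system $\dot y=u$, $\dot w=\lambda w+u^2$ is curved and accessible. Hence its germs at the origin are topologically distinct for distinct $\lambda$. In contrast, its linearizations with $\lambda>0$ are all topologically equivalent.

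(ii) A rigid body with two torques is described by $\dot R=R\hat\omega$, $\dot\omega_1=v_1$, $\dot\omega_2=v_2$, $\dot\omega_3=c\,\omega_1\omega_2$, where $R\in SO(3)$. It is the prolongation of the system with state $(R,\omega_3)$, input $(\omega_1,\omega_2)$ and
\[
f=\omega_1e_1+\omega_2e_2+\omega_3e_3+c\,\omega_1\omega_2\,\partial_{\omega_3},
\]
where the $e_i$ are the left-invariant fields. Let $c\ne0$. This system is everywhere curved, with an indefinite matrix in \eqref{e:legendre}, and it is accessible because $[e_1,e_2]=e_3$. So Corollary~\ref{c:prol} applies at every point.
\end{exa}

\section{Extremals under topological equivalence}\label{s:ext}
In this section $S=(\varphi,\psi):O\to\tilde O=S(O)$ is as in Proposition~\ref{p:first}, $m\ge1$, and both systems have full input rank. We consider $\Sigma$ on $O$ and $\tilde\Sigma$ on $\tilde O$.

\begin{defn}[regular extremal]
An \emph{adjoint} of a trajectory $(z(t),u(t))$ is a solution of $\dot p=-f_z(z(t),u(t))^Tp$. A \emph{regular extremal} is a trajectory together with an adjoint that satisfies \eqref{e:legendre} at all times.
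\end{defn}

Let $\cN$ be the set of all $(z,u,p)\in O\times\R^q$ that satisfy \eqref{e:legendre}. It is an open subset of a vector bundle over $O$, so its projections to $O$ and to $Z$ are submersions. By the implicit function theorem, $\cN$ is also locally a graph $u=\upsilon(z,p)$ over $T^*Z$. In such a chart, the regular extremals are the solutions of
\begin{equation}\label{e:ham}
\dot z=h_p,\qquad \dot p=-h_z,\qquad\text{where}\quad h(z,p)=\langle p,f(z,\upsilon(z,p))\rangle .
\end{equation}
They are therefore the integral curves of a smooth vector field on $\cN$. We write $\gamma_\nu=(z_\nu,u_\nu)$ for the trajectory of the regular extremal that starts at $\nu\in\cN$.

\begin{pro}[cotangent correspondence]\label{p:corr}
There is a closed set $\cC\subseteq T^*Z\times T^*\tilde Z$ with the following properties.
\begin{itemize}
\item[(i)] If $(z,p,\tilde z,\tilde p)\in\cC$, then $\tilde z=\varphi(z)$ and $\langle p,f(z,u)\rangle=\langle\tilde p,\tilde f(S(z,u))\rangle$ for all $u\in U$.
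\item[(ii)] The projections of $\cC$ to $T^*Z$ and to $T^*\tilde Z$ are dense.
\item[(iii)] If $\varphi$ is smooth near $z$, then $(z,D\varphi(z)^T\tilde p,\varphi(z),\tilde p)\in\cC$ for every $\tilde p$.
\item[(iv)] Let $(z,u,p)$ be a regular extremal on an interval containing $0$, and let $\tilde p$ be an adjoint of the trajectory $S(z,u)$. If $(z,p,\varphi(z),\tilde p)$ lies in $\cC$ at time $0$, then it lies in $\cC$ at all times, and $(S(z,u),\tilde p)$ is a regular extremal. The same holds with the two systems interchanged.
\end{itemize}
\end{pro}

The proof is in Section~\ref{ss:corr}. Item (ii) gives no bound on the partner $\tilde p$ of a covector $p$, so the image extremals could degenerate. The next result rules this out on an open set.

\begin{pro}[uniform smoothness along extremals]\label{p:unif}
If $\cN\neq\emptyset$, then there is a nonempty open set $\Omega\subseteq\cN$ with the following property. For $\nu\in\Omega$ the curve $t\mapsto\varphi(z_\nu(t))$ is smooth near $0$, and for each $k$ its $k$-th derivative at $0$ is a bounded function of $\nu\in\Omega$.
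\end{pro}

The proof is in Section~\ref{ss:unif}. To pass from curves to open sets we use a variant of a regularity theorem of Katok and Spatzier \cite{KaS}. A direct proof is given in Section~\ref{ss:reg}.

\begin{lem}\label{l:reg}
Let $X_1,\dots,X_r$ be smooth vector fields whose Lie algebra spans $\R^q$ at $z^1$, and let $\varphi$ be continuous near $z^1$. Suppose that $\varphi$ is smooth along the integral curves of each $X_i$, and that each of the functions $z\mapsto\frac{d^k}{dt^k}\big|_{t=0}\varphi(e^{tX_i}z)$ is bounded on one fixed neighborhood of $z^1$. Then $\varphi$ is smooth on a nonempty open set.
\end{lem}

\section{DAEs with one and with three free variables}\label{s:class}
For $m=1$ we use the two models
\[
\mathbf B_q:\ y^{(q)}=v,\qquad\qquad \mathbf B'_q:\ \dot w=1,\quad y^{(q-1)}=v .
\]
Both have $q$ states and the input $v$. A chain of length zero means that $v$ occurs in no equation.

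\begin{thm}[one free variable]\label{t:one}
Let $m=1$, and let $S$ be a topological equivalence from $\Xi$ to $\tilde\Xi$ on whose domain $\Xi$ is accessible. For every $x$ in an open dense subset of this domain, at least one of the following holds:
\begin{itemize}
\item[(a)] $S$ is a smooth equivalence near $x$;
\item[(b)] $\Xi$ near $x$ and $\tilde\Xi$ near $S(x)$ are smoothly equivalent to the same model, $\mathbf B_q$ or $\mathbf B'_q$.
\end{itemize}
The subset can be chosen so that, in both cases, there is a local smooth equivalence sending $x$ to $S(x)$.
\end{thm}

The proof is in Section~\ref{ss:one}. By Remark~\ref{r:sharp}, alternative (b) is needed. The last assertion of the theorem does not extend to all $m$, even if $S$ is highly differentiable.

\begin{thm}[three free variables]\label{t:three}
For every integer $r\ge1$ there are two smooth systems with $q=8$ and $m=3$, everywhere accessible and of full input rank, with the following properties. They are topologically equivalent via a $C^r$ diffeomorphism, but no germ of one is smoothly equivalent to a germ of the other.
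\end{thm}

The proof is in Section~\ref{ss:three}.

\section{Proofs of the results}\label{s:proofs}
\subsection{Proof of Proposition \ref{p:first}}\label{ss:first}
We use the following standard fact.

\begin{lem}\label{l:weak}
Let $X$ be a smooth vector field and let $\varphi,g$ be continuous. Then $\frac{d}{dt}\varphi(e^{tX}z)=g(e^{tX}z)$ for all $t,z$ if and only if $X\varphi=g$ in the sense of distributions. In particular, this relation between $X$ and $g$ is preserved under linear combinations with smooth coefficients.
\end{lem}

\begin{proof}
As distributions in $(t,z)$, we have $\partial_t(\varphi\circ e^{tX})=(X\varphi)\circ e^{tX}$. For two continuous functions of $(t,z)$, one is the distributional $t$-derivative of the other exactly when it is the classical $t$-derivative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:first}]
(i) Let $z\in Z$ and $u',u''\in U$. Starting from $z$, apply the input that moves linearly from $u'$ to $u''$ in time $\varepsilon$. The state moves by $O(\varepsilon)$. The image trajectory stays in a compact set independent of $\varepsilon$, so its state also moves by $O(\varepsilon)$. Letting $\varepsilon\to0$, we see that $S(z,u')$ and $S(z,u'')$ have the same state component $\varphi(z)$.

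In the same way $S^{-1}=(\tilde\varphi(\tilde z),\tilde\psi(\tilde z,\tilde u))$ on a product of balls around $S(x^0)$. Shrink $O$ so that $S(O)$ lies in this product. Then $\tilde\varphi\circ\varphi=\mathrm{id}$, and $\varphi$ is open because $S$ is. This proves (i). Invariance of dimension, applied to $\varphi$ and to $S$, gives $q=\tilde q$ and $m=\tilde m$.

(ii) Solutions with constant input show that the derivative of $\varphi$ along $f(\cdot,u)$ is $\tilde f(S(\cdot,u))$. Suppose that $\sum_ic_if(z,u^i)=0$ at a point $z$, with real $c_i$. By Lemma~\ref{l:weak}, the derivative of $\varphi$ along $X=\sum_ic_if(\cdot,u^i)$ is $\sum_ic_i\tilde f(S(\cdot,u^i))$. It vanishes at $z$, because the flow of $X$ fixes $z$. Hence \eqref{e:L} defines a linear map. The same argument for $S^{-1}$ shows that this map is injective.

(iii) The map $\psi(z,\cdot)$ is continuous, and by \eqref{e:L} its composition with the immersion $\tilde f(\varphi(z),\cdot)$ is smooth. Hence it is smooth. The same applies to its inverse.
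\end{proof}

\subsection{Proof of Proposition \ref{p:corr}}\label{ss:corr}
\begin{proof}
Let $\Gamma\subseteq Z\times\tilde Z$ be the graph of $\varphi$, and let $SS(\Gamma)$ be its microsupport, that is, the closure of its set of critical covectors (see the Appendix). Define
\[
\cC=\{(z,p,\tilde z,\tilde p):\ ((z,\tilde z),(p,-\tilde p))\in SS(\Gamma)\}.
\]
If a smooth function $\theta$ has a local minimum on $\Gamma$ at $y$, then $d\theta(y)$ is critical. Indeed, $\Gamma\cap\{\theta<\theta(y)\}$ is empty near $y$, so the group \eqref{e:crit} is nonzero in degree $0$.

(i) The assertion is a closed condition, so it suffices to check it for critical covectors. Let $\theta$ vanish at $y=(z,\varphi(z))$, with $d\theta(y)=(p,-\tilde p)$, and suppose that the equality in (i) fails for some $u$. Identify $\Gamma$ with $Z$ and put $\Theta(z')=\theta(z',\varphi(z'))$. This continuous function has a continuous derivative along $X=f(\cdot,u)$. Its value at $z$ is
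\[
\langle p,f(z,u)\rangle-\langle\tilde p,\tilde f(S(z,u))\rangle\ne0 .
\]
In particular $X(z)\neq0$. Take coordinates $(s,w)$ near $z$ with $X=\partial_s$. Then $\Theta$ is strictly monotone in $s$, so $(\Theta,w)$ is a topological chart near $z$. In this chart, the pairs in \eqref{e:crit} may be taken to be a box and an open half of it. Their cohomology vanishes. Thus $(p,-\tilde p)$ is not critical.

(ii) Fix $(z',p)\in T^*Z$ and a closed ball in $Z$ centered at $z'$. On the part of $\Gamma$ over this ball, minimize
\[
\theta_j(z,\tilde z)=\langle p,z\rangle+j\,|\tilde z-\varphi(z')|^2 .
\]
The minimizers $(z_j,\varphi(z_j))$ satisfy $\varphi(z_j)\to\varphi(z')$, and hence $z_j\to z'$. For large $j$ they are local minimizers on $\Gamma$, so $(z_j,p)$ lies in the first projection of $\cC$. For the second projection, use $-\langle\tilde p,\tilde z\rangle+j|z-z'|^2$ in the same way.

(iii) The function $\langle\tilde p,\varphi(z)-\tilde z\rangle$ is smooth near the given point and vanishes on $\Gamma$, so its differential there is critical.

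(iv) Let $J$ be the set of times at which the quadruple lies in $\cC$. It is closed and contains $0$. Let $t_1\in J$. By (i) and Proposition~\ref{p:first}(iii), at every point of $\cC$ the functions $\langle p,f(z,\cdot)\rangle$ and $\langle\tilde p,\tilde f(\tilde z,\cdot)\rangle$ correspond under the diffeomorphism $\psi(z,\cdot)$. So do their nondegenerate critical points. Hence $(S(z,u),\tilde p)$ lies in $\tilde\cN$ at time $t_1$.

Let $\upsilon,h$ and $\tilde\upsilon,\tilde h$ be the functions in \eqref{e:ham} near the two points of $\cN$ and $\tilde\cN$ at time $t_1$. At nearby points of $\cC$, the point $\psi(z,\upsilon(z,p))$ is critical for $\langle\tilde p,\tilde f(\tilde z,\cdot)\rangle$. Since $\psi$ is continuous, local uniqueness of the critical point gives
\begin{equation}\label{e:match}
\psi(z,\upsilon(z,p))=\tilde\upsilon(\tilde z,\tilde p),\qquad h(z,p)=\tilde h(\tilde z,\tilde p).
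\end{equation}
Thus the smooth function $K(z,\tilde z,p,\eta)=h(z,p)-\tilde h(\tilde z,-\eta)$ vanishes on $SS(\Gamma)$ near the point in question. With $\tilde p=-\eta$, the Hamiltonian flow of $K$ is the product of the flows of $h$ and $\tilde h$. By the involutivity theorem, the integral curve through our point stays in $\cC$ for $t$ near $t_1$.

The first component of this curve is $(z(t),p(t))$. By (i) and \eqref{e:match}, the second component is a regular extremal whose trajectory is $S(z(t),u(t))$. Its covector solves the same linear equation as $\tilde p$ and agrees with $\tilde p$ at $t_1$, so it equals $\tilde p$. Hence $J$ is open, and it is the whole interval. The argument is symmetric in the two systems.
\end{proof}

\subsection{Proof of Proposition \ref{p:unif}}\label{ss:unif}
\begin{proof}
Fix an interval $I=[-\delta,\delta]$ on which some regular extremal of $\Sigma$ is defined. Give curves on $I$ the topology of uniform convergence of state and input. Let $\cE$ and $\tilde\cE$ be the sets of trajectories of regular extremals on $I$ of the two systems. By Proposition~\ref{p:corr}(ii), (iv) and continuous dependence on initial data,
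\begin{equation}\label{e:dense}
S(\cE)\cap\tilde\cE\ \text{ is dense both in }S(\cE)\text{ and in }\tilde\cE .
\end{equation}
In particular, $\tilde\cE\ne\emptyset$.

For a trajectory $\gamma$ of $\tilde\Sigma$ on $I$, let $W(\gamma)$ be the space of initial values of those adjoints that annihilate $\tilde f_{\tilde u}$ along $\gamma$. If $\Psi$ is the fundamental matrix of the adjoint equation, then $W(\gamma)$ is the kernel of the Gramian
\[
\int_I\Psi^T\tilde f_{\tilde u}\tilde f_{\tilde u}^T\Psi\,dt ,
\]
which depends continuously on $\gamma$. Choose $\gamma^0\in\tilde\cE$ for which $d=\dim W(\gamma^0)$ is \emph{minimal}. The condition $\dim W\ge d$ is closed and holds on $\tilde\cE$. By \eqref{e:dense}, it holds on all of $S(\cE)$.

Let $\tilde\nu^0=(\gamma^0(0),\tilde p^0)\in\tilde\cN$ be the initial point of a regular extremal with trajectory $\gamma^0$. Choose a compact neighborhood $C$ of $\tilde\nu^0$ in $\tilde\cN$ from which all extremals are defined on $I$. For each $k$, their $k$-th derivatives are uniformly bounded.

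Let $\gamma$ be a trajectory close to $\gamma^0$ with $\dim W(\gamma)\ge d$. Its Gramian then has the same rank as that of $\gamma^0$, so $W(\gamma)$ contains a vector close to $\tilde p^0$. The adjoint with this initial value is uniformly close to the chosen adjoint of $\gamma^0$, so it satisfies \eqref{e:legendre} on $I$. Consequently $\gamma^0$ has an open neighborhood $\mathcal O$ in which every trajectory with $\dim W\ge d$ comes from a regular extremal starting in $C$.

Let $\Omega$ be the set of $\nu\in\cN$ such that the extremal from $\nu$ is defined on $I$ and $S\circ\gamma_\nu\in\mathcal O$. This set is open, and it is nonempty by \eqref{e:dense}. For $\nu\in\Omega$, the curve $S\circ\gamma_\nu$ comes from a regular extremal starting in $C$. This gives the required bounds.
\end{proof}

\subsection{Proof of Lemma \ref{l:reg}}\label{ss:reg}
\begin{proof}
For a sequence of indices $i_1,\dots,i_N$, put $P(z,t)=e^{t_NX_{i_N}}\circ\dots\circ e^{t_1X_{i_1}}(z)$.

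Step 1: The indices can be chosen so that some $q\times q$ minor $\mu(z,t)$ of $\partial P/\partial t$ has a nonzero Taylor series in $t$ at $(z^1,0)$.

Choose brackets $Y_1,\dots,Y_q$ of the form $[X_{a_1},[\dots,[X_{a_{j-1}},X_{a_j}]\dots]]$ that are independent at $z^1$. To such a bracket attach the following block of flows. Follow $X_{a_1},\dots,X_{a_{j-1}}$ for times $\tau_1,\dots,\tau_{j-1}$, follow $X_{a_j}$ for time $\sigma$, and then undo the first $j-1$ flows. At $\sigma=0$ the block is the identity. Its $\sigma$-derivative there is a vector field $Y(\tau)$ whose mixed derivative $\partial_{\tau_1}\cdots\partial_{\tau_{j-1}}Y(0)$ is the bracket.

Concatenate the $q$ blocks, and let $\mu$ be the minor given by the $q$ middle times. On a linear subspace of the times, it equals $\det(Y_1(\tau^1),\dots,Y_q(\tau^q))$. The mixed derivative of this function in all the $\tau$-variables at $0$ is $\det(Y_1,\dots,Y_q)$, which is nonzero at $z^1$.

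Step 2: We approximate $\varphi$ by averages.

Let $s$ be the least order of vanishing of $\mu(z,\cdot)$ at $0$, as $z$ ranges over a small neighborhood of $z^1$. Then $\mu(z,\varepsilon t)=\varepsilon^s\mu_1(z,t,\varepsilon)$, where $\mu_1$ is smooth and $\mu_1(\cdot,\cdot,0)\not\equiv0$. Choose a closed ball $B$ and a closed box $J_1\times\dots\times J_N$, both with nonempty interior, on whose product $\mu_1\neq0$ for all small $\varepsilon\ge0$.

Given $k$, choose smooth functions $\rho_j$ supported in the interior of $J_j$, with $\int\rho_j=1$ and $\int t^i\rho_j(t)\,dt=0$ for $1\le i<k$. Set
\[
\varphi_\varepsilon(z)=\int\varphi(P(z,\varepsilon t))\,\rho_1(t_1)\cdots\rho_N(t_N)\,dt .
\]
Integrate successively in $t_N,\dots,t_1$, each time using Taylor's formula along the last remaining flow. The hypothesis gives $\|\varphi_\varepsilon-\varphi\|_{C^0(B)}=O(\varepsilon^k)$.

Step 3: We estimate the derivatives of the averages.

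By Cramer's rule, $\partial_{z_a}[P(z,\varepsilon t)]=\sum_jc_{aj}\,\partial_{t_j}[P(z,\varepsilon t)]$, where $\varepsilon^{s+1}c_{aj}$ is smooth in $(z,t,\varepsilon)$. If $\varphi$ is smooth, we can therefore replace each $z$-derivative of $\varphi\circ P$ by $t$-derivatives and integrate by parts. This yields
\[
\|\varphi_\varepsilon\|_{C^j(B)}\le C_{j,k}\,\varepsilon^{-(s+1)j}\sup|\varphi| .
\]
By uniform approximation, $\varphi_\varepsilon$ is smooth and satisfies the same bound when $\varphi$ is only continuous. The interpolation inequality $\|g\|_{C^j}\le C\|g\|_{C^0}^{1/2}\|g\|_{C^{2j}}^{1/2}$ now gives
\[
\|\varphi_\varepsilon-\varphi_{\varepsilon/2}\|_{C^j(B)}=O(\varepsilon^{k/2-(s+1)j}).
\]
Taking $k>2(s+1)j$ and summing over dyadic $\varepsilon$, we get $\varphi\in C^j(B)$. The ball $B$ does not depend on $j$, so $\varphi$ is smooth on its interior.
\end{proof}

\subsection{Proof of Theorem \ref{t:rigid}}\label{ss:rigid}
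\begin{proof}
Shrink $O=Z\times U$ so that $\Sigma$ is curved and accessible on $O$. In the first three steps we also assume that $\tilde\Sigma$ has full input rank on $S(O)$. Let $R\subseteq Z$ be the open set of points near which $\varphi$ is a smooth diffeomorphism.

Step 1: $R$ is not empty.

The set $\Omega$ of Proposition~\ref{p:unif} projects onto an open subset of $O$, which contains a nonempty open product $Z_1\times U_1$. Choose $z^1\in Z_1$ at which $\mathcal D(z)=\operatorname{span}f(z,U_1)$ has maximal dimension. Then $\mathcal D$ is a smooth distribution near $z^1$. Choose $u^1,\dots,u^r\in U_1$ such that the vectors $f(z^1,u^i)$ form a basis of $\mathcal D(z^1)$, and choose $\nu^i\in\Omega$ over $(z^1,u^i)$.

Take a hypersurface through $z^1$ transverse to $f(z^1,u^i)$, lift it to $\cN$ through $\nu^i$, and move the lift by the extremal flow. By the inverse function theorem, we obtain a section $z\mapsto(z,u^i(z),p^i(z))$ of $\cN$ near $z^1$ whose image is made of extremals. Near $z^1$ it takes values in $\Omega$, and $u^i(z)\in U_1$.

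The fields $X_i(z)=f(z,u^i(z))$ form a local frame of $\mathcal D$. All the fields $\partial_u^\alpha f(\cdot,u^1)$ are sections of $\mathcal D$. By accessibility, the Lie algebra of the $X_i$ therefore spans $\R^q$ at $z^1$. By Proposition~\ref{p:unif} and Lemma~\ref{l:reg}, $\varphi$ is smooth on a nonempty open set. A smooth injective map is an immersion at the points where its rank is maximal, by the constant rank theorem. Hence $R\ne\emptyset$.

Step 2: If $z_\nu(0)\in R$, then $z_\nu(T)\in R$ for every $T$ for which the extremal is defined.

For $\nu'=(z,u,p)\in\cN$ near $\nu$, put $\tilde\nu'=(S(z,u),D\varphi(z)^{-T}p)$. By Proposition~\ref{p:corr}(iii), (iv), we have $\tilde\nu'\in\tilde\cN$ and
\[
\varphi(z_{\nu'}(T))=\tilde z_{\tilde\nu'}(T).
\]
The map $\nu'\mapsto\tilde\nu'$ is continuous, and in the charts $(z,p)$ and $(\tilde z,\tilde p)$ it is the cotangent lift of $\varphi$. Hence it is a local diffeomorphism. Both $\nu'\mapsto z_{\nu'}(T)$ and $\tilde\nu'\mapsto\tilde z_{\tilde\nu'}(T)$ are smooth submersions. Composing the displayed identity with local sections of these maps, we see that $\varphi$ is smooth near $z_\nu(T)$ and that $\varphi^{-1}$ is smooth near its image.

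Step 3: $R=Z$.

Let $z\in Z\setminus R$ and $u\in U$. Since $\Sigma$ is curved at $(z,u)$, a regular extremal passes through this point. By Step 2, its state stays in $Z\setminus R$. Thus both vectors $\pm f(z,u)$ are tangent to the closed set $Z\setminus R$. By Nagumo's theorem, this set is invariant under the flows of all the fields $\pm f(\cdot,u)$.

The brackets of the fields $\partial_u^\alpha f(\cdot,u)$ are limits of linear combinations of brackets of the fields $f(\cdot,u')$, $u'\in U$. So the Lie algebra of the latter spans $\R^q$ on $Z$. By the Chow--Rashevskii theorem, $Z\setminus R$ is empty or equal to $Z$. Step 1 excludes the second possibility.

Step 4: We remove the assumption on $\tilde\Sigma$ and conclude.

Shrink $U$ so that $f(z^0,\cdot)$ is injective. By \eqref{e:L}, the smooth map $\tilde f(\varphi(z^0),\cdot)$ is injective on the open set $\psi(z^0,U)$. Hence it has rank $m$ at some point $\psi(z^0,u')$. Steps 1--3, applied near $(z^0,u')$, show that $\varphi$ is a smooth diffeomorphism near $z^0$.

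It follows that $\tilde f\circ S=D\varphi\,f$ near $x^0$. So the composition of the continuous map $S^{-1}$ with the immersion $(z,u)\mapsto(z,f(z,u))$ is smooth, and hence $S^{-1}$ is smooth. If $\tilde\Sigma$ has full input rank at $S(x^0)$, the same argument applies to $S$.
\end{proof}

\subsection{Proofs of Corollaries \ref{c:prol} and \ref{c:kron}}\label{ss:cor}
The next lemma is also used for Theorem~\ref{t:one}.

\begin{lem}[descent]\label{l:descent}
Let $\Sigma$ be the prolongation of a system $\Sigma_1$. Let $S=(\varphi,\psi)$ be a topological equivalence from $\Sigma$ to a system $\tilde\Sigma$ of full input rank. Locally, after a smooth feedback transformation of $\tilde\Sigma$, the following holds.
\begin{itemize}
\item[(i)] $\tilde\Sigma$ is the prolongation of a system $\tilde\Sigma_1$, and $\varphi$ is a topological equivalence from $\Sigma_1$ to $\tilde\Sigma_1$.
\item[(ii)] If $\Sigma_1$ has full input rank, then so does $\tilde\Sigma_1$.
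\item[(iii)] Where $\varphi$ is a smooth diffeomorphism, so is $S$.
\end{itemize}
\end{lem}

\begin{proof}
Write $z=(z_1,y)$ and $f=(f_1(z),u)$. The velocities at $z$ fill an open part of the affine space $(f_1(z),0)+\operatorname{span}\partial_y$. By \eqref{e:L}, the velocities of $\tilde\Sigma$ at $\tilde z=\varphi(z)$ lie in the image of this space under $L(z)$. By full input rank, this image is $\tilde a(\tilde z)+\tilde G(\tilde z)$, where $\tilde a=\tilde f(\cdot,\tilde u^0)$ and $\tilde G=\operatorname{Im}\tilde f_{\tilde u}(\cdot,\tilde u^0)$ for a fixed $\tilde u^0$.

Each $\partial_{y_j}$ is a constant multiple of a difference of two fields $f(\cdot,u)$. By Lemma~\ref{l:weak}, the derivative $\partial\varphi/\partial y_j$ exists, is continuous, and equals $L\,\partial_{y_j}$. Thus the maps $\varphi(z_1,\cdot)$ give a $C^1$ integral manifold of $\tilde G$ through every point. By Peano's theorem on these manifolds and uniqueness in the ambient space, the flows of smooth sections of $\tilde G$ locally preserve them. They are therefore parametrized by compositions of such flows and are smooth. Hence $\tilde G$ is involutive.

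Choose coordinates $\tilde z=(\tilde z_1,\tilde y)$ with $\tilde G=\operatorname{span}\partial_{\tilde y}$. The $\tilde z_1$-component $\tilde f_1$ of $\tilde f$ does not depend on $\tilde u$. The $\tilde y$-component can be taken as a new input. This makes $\tilde\Sigma$ the prolongation of $\tilde\Sigma_1:\dot{\tilde z}_1=\tilde f_1(\tilde z_1,\tilde y)$.

Let $z(t)=(z_1(t),y(t))$ be any smooth solution of $\Sigma_1$; we do not require $\dot y(t)\in U$. Apply Lemma~\ref{l:weak} on $\R\times Z$ to the field $\partial_t+f_1\partial_{z_1}+\sum_j\dot y_j(t)\partial_{y_j}$. It shows that $\varphi(z(t))$ is $C^1$, with derivative $L(z(t))\dot z(t)\in\tilde a+\tilde G$. So $\varphi(z(t))$ is a trajectory of $\tilde\Sigma_1$. Both systems are now prolongations, so the same argument applies to $\varphi^{-1}$. This proves (i).

Proposition~\ref{p:first}, applied to $\varphi$, gives $\tilde f_1\circ\varphi=L_1(z_1)f_1$ with $L_1(z_1)$ injective. Differentiating this identity in $y$ proves (ii). Item (iii) follows as in Step 4 of Section~\ref{ss:rigid}.
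\end{proof}

\begin{proof}[Proof of Corollary \ref{c:prol}]
Use induction on $k$. The case $k=0$ is Theorem~\ref{t:rigid}. The system $\Sigma^{(k-1)}$ has full input rank over $x^0$, so Lemma~\ref{l:descent} reduces the case $k$ to the case $k-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:kron}]
(i) By Theorem~\ref{t:rigid} we may differentiate $\tilde f\circ S=D\varphi\,f$ at $x^0$. Since $f(x^0)=0$ and $DS$ is block triangular, this gives
\[
[\,sI-\tilde A\ \ {-\tilde B}\,]\,DS(x^0)=D\varphi(z^0)\,[\,sI-A\ \ {-B}\,].
\]

(ii) Fix $p\neq0$ with $B^Tp=0$. It suffices that $\det\langle p,f_{uu}\rangle$ and $\det[\,\partial_{u_1}^3f,\dots,\partial_{u_1}^{q+2}f\,]$ be nonzero at $x^0$. Both are nonzero polynomials in the coefficients of the jet.
\end{proof}

\subsection{Proof of Theorem \ref{t:one}}\label{ss:one}
\begin{proof}
The points where (a) or (b) holds form an open set. We show by induction on $q$ that this set meets every nonempty open subset $O$ of the domain. We may shrink $O$ as we go.

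Case 1: $f_u\equiv0$ on $O$. This case includes $q=0$. Locally $f=f(z)$, and accessibility forces either $q=0$, or $q=1$ and $f\ne0$. By \eqref{e:L}, $\tilde f$ does not depend on $\tilde u$, and it is nonzero if $q=1$. So (b) holds, with $\mathbf B_0$ or $\mathbf B_1'$.

Outside Case 1 we may assume that $f_u\ne0$ on $O$. By the argument in Step 4 of Section~\ref{ss:rigid}, we may also assume that $\tilde f_{\tilde u}\ne0$ on $S(O)$.

Case 2: $f_u$ and $f_{uu}$ are independent at some point of $O$. Then $\Sigma$ is curved at that point, and Theorem~\ref{t:rigid} gives (a).

Case 3: $f_{uu}$ is a multiple of $f_u$ throughout $O$. Then locally $f(z,u)=a(z)+\beta(z,u)b(z)$, with $b\neq0$ and $\beta_u\ne0$. Choose coordinates with $b=\partial_y$, and take the $y$-component of $f$ as a new input. This makes $\Sigma$ the prolongation of a system $\Sigma_1$ with $q-1$ states and one input. The two forms of Definition~\ref{d:curved}(iii) show that $\Sigma_1$ is accessible.

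By Lemma~\ref{l:descent} and the induction hypothesis, $\varphi$ satisfies (a) or (b) at some point. In the first case, $S$ satisfies (a) over that point. In the second case, $S$ satisfies (b), because a smooth equivalence of two systems induces one of their prolongations, and the prolongations of $\mathbf B_{q-1}$ and $\mathbf B'_{q-1}$ are $\mathbf B_q$ and $\mathbf B'_q$.

It remains to match the base points in case (b). For $\mathbf B_0$, use translations. For $\mathbf B'_q$, the smooth self-equivalences induced by $(w,y)\mapsto(w+c,y+g(w))$ act transitively. For $\mathbf B_q$ with $q\ge1$, those induced by local diffeomorphisms $y\mapsto g(y)$ act transitively on $\{\dot y\ne0\}$. Indeed, two points of this set are $q$-jets of curves $y(t)$ and $\tilde y(t)$, and we take $g=\tilde y\circ y^{-1}$. The conditions $\dot y\neq0$ at $x$ and $\dot{\tilde y}\neq0$ at $S(x)$ hold together on an open dense set, because $S$ is a homeomorphism.
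\end{proof}

\subsection{Proof of Theorem \ref{t:three}}\label{ss:three}
On $\R^3$, with coordinates $\xi=(\xi_1,\xi_2,\xi_3)$ and $\zeta=\xi_1+i\xi_2$, put
\[
X_1=\partial_{\xi_1}+2\xi_2\partial_{\xi_3},\qquad X_2=\partial_{\xi_2}-2\xi_1\partial_{\xi_3},\qquad
\cL=X_1+iX_2=2\partial_{\bar\zeta}-2i\zeta\partial_{\xi_3}.
\]
Let $a$ be the function in Lewy's theorem (see the Appendix). It has the well-known consequence that
\begin{equation}\label{e:lewy}
\cL g+ag=0\ \text{ has only the zero $C^2$ solution on every open set.}
\end{equation}
Indeed, near a point where $g\ne0$, the function $b=-\log g$ would solve $\cL b=a$.

\begin{lem}\label{l:rough}
On the open unit ball there is a complex function $G$ of class $C^{r+2}$ which is smooth on no nonempty open set, and for which $c=\cL G+aG$ is smooth.
\end{lem}

\begin{proof}
Let $\xi^k=(\zeta^k,\xi_3^k)$, $k\ge r+2$, be a sequence of distinct points that is dense in the ball. The function
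\[
\omega_k=\xi_3-\xi_3^k+i\big(|\zeta|^2-2\zeta\,\overline{\zeta^k}+|\zeta^k|^2\big)
\]
satisfies $\cL\omega_k=0$ and $\operatorname{Im}\omega_k=|\zeta-\zeta^k|^2$. It vanishes only at $\xi^k$, and $|\omega_k|\ge\mathrm{const}\,|\xi-\xi^k|^2$ near that point. Define $\omega_k^{k+1/2}$ by a branch on the closed upper half-plane. This function is $C^k$, is smooth away from $\xi^k$, and is annihilated by $\cL$. Its restriction to the line $\zeta=\zeta^k$ shows that it is not $C^{k+1}$ near $\xi^k$.

The equation $\cL b=a$ has a formal power series solution at $\xi^k$, found recursively in powers of $\xi_1-\xi_1^k$. By Borel's theorem, there is a smooth $b_k$ such that $a-\cL b_k$ is flat at $\xi^k$. Put $G_k=e^{-b_k}\omega_k^{k+1/2}$. Then
\[
c_k=(\cL+a)G_k=(a-\cL b_k)G_k
\]
is smooth, because each derivative of $G_k$ grows at most like a power of $1/|\xi-\xi^k|$.

Choose $\varepsilon_k>0$ with $\varepsilon_k(\|G_k\|_{C^k}+\|c_k\|_{C^k})\le2^{-k}$ on the closed ball, and set $G=\sum_k\varepsilon_kG_k$. Then $G$ is $C^{r+2}$ and $c=\sum_k\varepsilon_kc_k$ is smooth. Near $\xi^k$, the terms of $G$ with index less than $k$ are smooth, and the sum of those with index greater than $k$ is $C^{k+1}$. So $G$ is not $C^{k+1}$ near $\xi^k$.
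\end{proof}

\begin{proof}[Proof of Theorem \ref{t:three}]
Step 1: The two systems.

Put $\kappa(\xi,u)=u^8+u^6+u^5+\xi_1u^4+\xi_2u^3+\xi_3u^2$. The states are $\xi$ in the unit ball, $w,s\in\mathbb C$ and $y\in\R$. The inputs are $u\in\R$ and $v\in\mathbb C$. Define
\[
\Sigma_c:\quad \dot\xi=X_1+uX_2,\qquad \dot w=s+iu\,(s+a(\xi)w-c(\xi)),\qquad \dot s=v,\qquad \dot y=\kappa(\xi,u).
\]
Let $\Sigma_0$ be the same system with $c$ replaced by $0$. Both have full input rank.

The velocities at a given state have the form $Y_1+uY_2+\kappa(\xi,u)\partial_y+\mathcal V$. Here $Y_j$ projects to $X_j$, and $\mathcal V$ is the real plane of $s$-directions. These velocities span $Y_1,Y_2,\partial_y$ and $\mathcal V$. The brackets $[\mathcal V,Y_1]$ give the $w$-directions, and $[Y_1,Y_2]$ projects to $[X_1,X_2]=-4\partial_{\xi_3}$. So both systems are accessible.

The equation $\cL G+aG=c$ says that $X_2G=i(X_1G+aG-c)$. Hence the map
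\[
\tilde w=w+G,\qquad \tilde s=s+X_1G,\qquad \tilde v=v+(X_1+uX_2)X_1G,
\]
with $\xi,y,u$ unchanged, is a topological equivalence from $\Sigma_0$ to $\Sigma_c$. It is a $C^r$ diffeomorphism.

Step 2: A local smooth equivalence $(\varphi,\psi)$ from $\Sigma_0$ to $\Sigma_c$ preserves $\xi$ and $u$.

At each state, $D\varphi$ maps an open piece of the velocity set of $\Sigma_0$ onto a piece of that of $\Sigma_c$. The tangent spaces of such a piece intersect exactly in $\mathcal V$, so $D\varphi$ preserves $\mathcal V$. Modulo $\mathcal V$, it induces a linear isomorphism of $\R^3$ taking an arc of the curve $(1,u,\kappa(\xi,u))$ into the curve $(1,\tilde u,\kappa(\tilde\xi,\tilde u))$. We obtain identities between polynomials in $u$:
\[
\tilde u=\alpha_0+\alpha_1u+\alpha_2\kappa(\xi,u),\qquad \kappa(\tilde\xi,\tilde u)=\beta_0+\beta_1u+\beta_2\kappa(\xi,u).
\]
Comparing degrees gives $\alpha_2=0$, and then $\alpha_1\ne0$. The coefficient of $u^7$ gives $\alpha_0=0$. The coefficients of $u^8,u^6,u^5$ give $\alpha_1=\beta_2=1$. The remaining ones give $\tilde\xi=\xi$ and $\beta_0=\beta_1=0$. Thus $D\varphi$ maps $Y_1,Y_2,\partial_y$ to their counterparts modulo $\mathcal V$.

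Step 3: Such an equivalence does not exist.

By Step 2, the component $\tilde w=\Phi$ of $\varphi$ locally depends only on $(\xi,w)$, and
\[
Y_1\Phi=\tilde s,\qquad Y_2\Phi=i(\tilde s+a\Phi-c).
\]
Eliminating $\tilde s$ gives $(Y_1+iY_2)\Phi+a\Phi=c$, that is,
\[
\cL\Phi-aw\,\Phi_w+(2\bar s+\overline{aw})\,\Phi_{\bar w}+a\Phi=c .
\]
Since $s$ ranges over an open set, $\Phi_{\bar w}=0$. Hence
\begin{equation}\label{e:Phi}
\cL\Phi-aw\,\Phi_w+a\Phi=c .
\end{equation}
Differentiating in $w$, we find that $\Theta=\Phi_w$ satisfies $\cL\Theta=aw\,\Theta_w$.

Suppose that $\Theta_w\neq0$ at some point, which we may choose with $w\ne0$. The level set of $\Theta$ through this point is a smooth graph $w=g(\xi)$. Applying $\cL$ to $\Theta(\xi,g(\xi))=\mathrm{const}$ gives $\cL g+ag=0$, contrary to \eqref{e:lewy}.

Therefore $\Phi=\Phi_0(\xi)+w\,\Theta(\xi)$ locally, with $\Phi_0$ smooth, and \eqref{e:Phi} gives $\cL\Phi_0+a\Phi_0=c$. By \eqref{e:lewy}, $\Phi_0=G$ on an open set. This contradicts Lemma~\ref{l:rough}.
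\end{proof}

\section{Conclusion}\label{s:concl}
Under the constant rank assumption (CR), the solutions of a curved accessible DAE determine its smooth structure: every homeomorphism that carries them to the solutions of a DAE of full input rank is a smooth internal equivalence. For accessible DAEs with one free variable, topological equivalence implies smooth equivalence on an open dense set, and the homeomorphism itself is smooth there except possibly on the two integrator models. With three free variables, topologically equivalent accessible DAEs can be nowhere smoothly equivalent.

We have not decided whether topological equivalence implies generic smooth equivalence for two free variables, or for real-analytic DAEs with more. Our rigidity results also do not cover input-affine systems whose input distribution is not involutive.

\section*{Appendix}
\textbf{Microsupport} \cite[Proposition 5.1.1 and Definition 5.1.2]{KS}. Let $Y\subseteq\R^N$ be open, and let $\Gamma$ be a closed subset of $Y$ that is a topological manifold. We call a covector $\eta$ at $y\in\Gamma$ \emph{critical} if there is a smooth function $\theta$ near $y$ with $\theta(y)=0$, $d\theta(y)=\eta$ and
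\begin{equation}\label{e:crit}
\varinjlim_{B\ni y}H^*\big(\Gamma\cap B,\ \Gamma\cap B\cap\{\theta<0\};\ \R\big)\ne0, \tag{A.1}
\end{equation}
where $B$ runs over the open neighborhoods of $y$. The closure $SS(\Gamma)\subseteq T^*Y$ of the set of critical covectors is the microsupport of the constant sheaf on $\Gamma$.

\medskip\noindent
\textbf{Involutivity theorem} \cite[Theorem 6.5.4 and Proposition 6.5.2]{KS}. Let $K$ be a smooth real function on an open set $\mathcal U\subseteq T^*Y$ that vanishes on $SS(\Gamma)\cap\mathcal U$. Then $SS(\Gamma)\cap\mathcal U$ is a union of integral curves of the Hamiltonian vector field of $K$.

\medskip\noindent
\textbf{Nagumo's theorem} (see \cite{Br}). Let $X$ be a smooth vector field on an open set $Z$, and let $A$ be closed in $Z$. If $\operatorname{dist}(z+tX(z),A)=o(t)$ as $t\to0^+$ for every $z\in A$, then $A$ is invariant under the forward flow of $X$.

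\medskip\noindent
\textbf{Chow--Rashevskii theorem} (see \cite{AS}). Suppose that the Lie algebra of a family of smooth vector fields spans every tangent space of a connected manifold. Then any two points are joined by a finite concatenation of forward and backward integral curves of these fields.

\medskip\noindent
\textbf{Lewy's theorem} \cite{L}. There is a smooth function $a:\R^3\to\mathbb C$ such that the equation $(2\partial_{\bar\zeta}-2i\zeta\partial_{\xi_3})b=a$ has no solution with H\"older continuous first derivatives on any nonempty open set.

\end{document}
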